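# Why does Slow Feature Analysis recover the Successor Representation? A short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Slow feature analysis (SFA) learns features of a time series that change little between time steps. The successor representation (SR) describes each state of a Markov chain by the discounted visits that follow it. Seabrook and Wiskott (2024) linked the two through four limit theorems for one-hot encoded trajectories. Their proofs proceed entry by entry and take the convergence of transition frequencies from the literature. This paper derives all of these limits, including the convergence itself, from a single recursion between neighbouring time-lags. The proof takes about a page and uses no ergodic theorem, return times, mixing estimates, or martingale convergence. The resulting formula also shows that one of the original limits contains a spurious term.

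**Contents.** 1 Introduction · 2 Successor Representation · 3 Slow Feature Analysis · 4 Results · 5 Discussion · Appendix A: Limit Theorem · Appendix B: Consequences

## 1 Introduction

Methods of representation learning are often designed with different goals and yet produce similar features. When this happens, it is useful to know which property of the data is responsible. This paper isolates that property for one pair of methods.

Slow feature analysis (SFA) comes from unsupervised learning. It searches for functions of an input signal whose outputs vary as slowly as possible (Wiskott & Sejnowski, 2002). The successor representation (SR) comes from reinforcement learning, where it separates an agent's transition statistics from its rewards (Dayan, 1993). Both have served as models of place and grid cells (Franzius et al., 2007; Stachenfeld et al., 2017).

Connections between SFA and graph Laplacians were developed by Sprekeler (2011) and Böhmer et al. (2013). The direct link to SR is due to Seabrook and Wiskott (2024), henceforth SW. Their main result, Theorems 4.2.1–4.2.4, gives the large data limits of the eight matrices that define their SFA problems when the input is a one-hot encoded ergodic Markov chain.

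The present paper proves this result from one observation: *the error made in predicting the next state is uncorrelated with everything that came before.* Sections 2 and 3 define the quantities involved in SR and SFA. Section 4 states the limit theorem and its consequences, and Section 5 compares the argument with earlier ones. The entire proof of the limit theorem is in Appendix A.

## 2 Successor Representation (SR)

### 2.1 Definition of SR

A fixed policy in a finite Markov decision process induces a Markov chain on $N$ states, with a row-stochastic transition matrix $P$. The only assumption made here is that $P$ has exactly one stationary distribution $\pi$, and that all $\pi_i>0$. This holds for every irreducible chain, periodic or not, and so for the ergodic chains of SW.[^1] Write $\Pi=\operatorname{diag}(\pi)$, and let $\mathbf 1$ be the vector of ones.

For a discount factor $\gamma\in(0,1)$ and a horizon $\tau_{\max}$, the SR matrix and its common row sum are

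$$M=\sum_{\tau=0}^{\tau_{\max}}\gamma^\tau P^\tau,\qquad \alpha=\sum_{\tau=0}^{\tau_{\max}}\gamma^\tau=\frac{1-\gamma^{\tau_{\max}+1}}{1-\gamma}.$$

As in the limit theorems of SW, the horizon is finite unless stated otherwise. An infinite horizon gives $M=(I-\gamma P)^{-1}$.

[^1]: For completeness: given a distribution $\nu$, any limit point of $\frac1T\sum_{t=1}^T\nu^\top P^t$ is stationary, by telescoping. If $v\ge0$ and $v^\top P=v^\top$, then $v_j\ge v_i(P^k)_{ij}$ for all $i,j,k$, so irreducibility makes $v$ either zero or strictly positive. If $\pi,\pi'$ are stationary and $a=\min_i\pi'_i/\pi_i$, then $\pi'-a\pi$ is such a vector with a zero entry. Hence $\pi'=a\pi$ and $a=1$.

### 2.2 Additive reversibilization

For a square matrix $G$, let $\operatorname{sym}G=\frac12(G+G^\top)$. The additive reversibilization (Fill, 1991) is $G_{\rm add}=\frac12(G+\Pi^{-1}G^\top\Pi)$. Equivalently,

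$$\Pi\,G_{\rm add}=\operatorname{sym}(\Pi G).\tag{1}$$

The combinatorial directed Laplacian (F. Chung, 2005) is $L_{\rm dir}=\Pi-\operatorname{sym}(\Pi P)=\Pi(I-P)_{\rm add}$. The chain is called *reversible* if $\Pi P=P^\top\Pi$.

## 3 Slow Feature Analysis (SFA)

### 3.1 Types, variants, and formulations

Let $x(1),x(2),\dots\in\mathbb R^N$ be a signal, and write $\langle f(t)\rangle=\frac1T\sum_{t=1}^Tf(t)$. Moving either end of this window by a fixed number of steps does not change the limit of a convergent average, so the treatment of the last few samples is immaterial.

Put $m=\langle x(t)\rangle$ and $c(t)=x(t)-m$, and let a dot denote the forward difference, e.g. $\dot x(t)=x(t+1)-x(t)$. *Type 1* problems impose a zero mean constraint and use the matrices

$$\Omega_\tau=\operatorname{sym}\langle c(t)c(t+\tau)^\top\rangle,\qquad \Sigma=\Omega_0,\qquad \dot\Sigma=\langle\dot c(t)\dot c(t)^\top\rangle,\qquad \Psi_\gamma=\sum_{\tau=0}^{\tau_{\max}}\gamma^\tau\Omega_\tau .$$

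*Type 2* problems omit that constraint. Their matrices have $x$ in place of $c$ and are marked with a hat.

Each problem has the form $Aw=\lambda Bw$, with $B=\Sigma$ or $\widehat\Sigma$. The three *variants*, called SFA, $\tau$SFA, and linear filtering SFA (LFSFA), take $A=\dot\Sigma$, $\Omega_\tau$ with $\tau\geq1$, and $\Psi_\gamma$, or their hatted versions. Besides this unnormalized *formulation*, there are the ordinary eigenvalue problems for $B^{-1/2}AB^{-1/2}$ and $B^{-1}A$, where the root is the positive definite one. This makes 18 problems in total.

### 3.2 Objectives as polynomials

The variants can be treated together by recording the weight given to each time-lag. For a real polynomial $q(z)=\sum_\tau\kappa_\tau z^\tau$, define

$$A_q=\sum_\tau\kappa_\tau\Omega_\tau,\qquad \widehat A_q=\sum_\tau\kappa_\tau\widehat\Omega_\tau .$$

Objectives of this weighted form appear in Blaschke et al. (2006).

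## 4 Results

### 4.1 Markovian one-hot trajectories

From now on, $x(t)$ is the $i$-th standard basis vector whenever the chain is in state $i$ at time $t$. The initial distribution is arbitrary. Three properties of this signal drive the proof:

$$x(t)x(t)^\top=\operatorname{diag}(x(t)),\qquad \mathbf 1^\top x(t)=1,\qquad \mathbb E[x(t+1)\mid x(1),\dots,x(t)]=P^\top x(t).\tag{2}$$

The first two come from the encoding, and the third is the Markov property.

### 4.2 Limit theorem

**Theorem 4.2.1.** *Almost surely, for every real polynomial $q$, as $T\to\infty$,*

$$A_q\to\Pi\,q(P)_{\rm add}-q(1)\,\pi\pi^\top,\qquad \widehat A_q\to\Pi\,q(P)_{\rm add}.\tag{3}$$

*The eight SFA matrices converge almost surely to the following instances of these limits.*

| Matrices | $q(z)$ | Type 1 limit | Type 2 limit |
|---|---|---|---|
| $\Sigma,\ \widehat\Sigma$ | $1$ | $\Pi-\pi\pi^\top$ | $\Pi$ |
| $\dot\Sigma,\ \widehat{\dot\Sigma}$ | $2-2z$ | $2L_{\rm dir}$ | $2L_{\rm dir}$ |
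| $\Omega_\tau,\ \widehat\Omega_\tau$ | $z^\tau$ | $\Pi(P^\tau)_{\rm add}-\pi\pi^\top$ | $\Pi(P^\tau)_{\rm add}$ |
| $\Psi_\gamma,\ \widehat\Psi_\gamma$ | $\sum_{\tau=0}^{\tau_{\max}}\gamma^\tau z^\tau$ | $\Pi M_{\rm add}-\alpha\pi\pi^\top$ | $\Pi M_{\rm add}$ |

*Moreover, $\Pi$ is positive definite, while $\Pi-\pi\pi^\top$ is positive semi-definite with a simple eigenvalue $0$ (proof: see Appendix A).*

This contains Theorems 4.2.1–4.2.4 of SW, with one necessary correction. SW give the limit of $\dot\Sigma$ as $2L_{\rm dir}+\pi\pi^\top$, which cannot hold for any chain. Indeed, $\mathbf 1^\top\dot c(t)=0$ implies $\dot\Sigma\mathbf 1=0$ for every $T$, whereas $(2L_{\rm dir}+\pi\pi^\top)\mathbf 1=\pi$. The extra term is an arithmetic slip: the two centering terms in their expression $2(\Sigma-\Omega_1)$ cancel.

### 4.3 Solutions of the limiting problems

The equivalence between slow features and SR eigenvectors follows directly from (3).

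**Theorem 4.3.1.** *Let $G=q(P)_{\rm add}$, and consider the limiting problems*

$$\big(\Pi G-q(1)\pi\pi^\top\big)w=\lambda(\Pi-\pi\pi^\top)w\quad\text{(Type 1)},\qquad \Pi Gw=\lambda\Pi w\quad\text{(Type 2)}.$$

1. *$G$ has a real eigenbasis $w_0=\mathbf 1,w_1,\dots,w_{N-1}$ with $w_i^\top\Pi w_j=\delta_{ij}$.*
2. *The Type 2 solutions are exactly the eigenpairs of $G$.*
3. *A non-constant $w$ solves the Type 1 problem if and only if $w-(\pi^\top w)\mathbf 1$ is an eigenvector of $G$ with the same eigenvalue.*
4. *For a reversible chain, $G=q(P)$, and one eigenbasis of $P$ serves for all $q$.*

*(Proof: see Appendix B.1.)*

In particular, LFSFA yields the eigenvectors of $M_{\rm add}$. For a reversible chain, all three variants share an eigenbasis with the SR matrix itself.

### 4.4 Normalized formulations

Because $\Sigma$ is singular, SW add noise before normalizing a Type 1 problem. The polynomial $q$ also describes the effect of this step.

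**Theorem 4.4.1.** *Suppose that i.i.d. noise $\xi(t)\sim\mathcal N(0,\sigma^2I)$, independent of the chain, is added to $x(t)$, where $\sigma\ge0$. Then each limit in Theorem 4.2.1 gains the term $q(0)\sigma^2I$.*

*Let $(A_\infty,B_\infty)$ be the resulting limit of a problem $(A,B)$. If the problem is of Type 2, or if $\sigma>0$, then almost surely*

$$B^{-1/2}AB^{-1/2}\to B_\infty^{-1/2}A_\infty B_\infty^{-1/2},\qquad B^{-1}A\to B_\infty^{-1}A_\infty$$

*(proof: see Appendix B.2).*

This completes the limits of all 18 problems. Without noise, for example,

$$\widehat\Sigma^{-1}\widehat\Omega_\tau\to(P^\tau)_{\rm add},\qquad \widehat\Sigma^{-1}\widehat\Psi_\gamma\to M_{\rm add}.$$

Table 1 of SW includes $\sigma^2I$ only in the constraint matrix. That describes the procedure of replacing $\Sigma$ by $\Sigma+\sigma^2I$, to which the same proof applies. If noise is added to the signal itself, the SFA and LFSFA objectives also gain $2\sigma^2I$ and $\sigma^2I$, respectively.

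## 5 Discussion

### 5.1 Key contributions

The simplification has two sources. Firstly, the lagged moments $K_\tau=\langle x(t)x(t+\tau)^\top\rangle$ satisfy the recursion $K_{\tau+1}-K_\tau P\to0$, and this recursion supplies its own initial condition. Its column sums at $\tau=0$ force $K_0\to\Pi$, after which induction gives every other lag. State frequencies and multi-step transition frequencies therefore come from the same second-moment estimate.

Secondly, a single linear calculation replaces the separate treatment of each type and variant. The transition statistics enter through $q(P)$, centering through $q(1)$, and noise through $q(0)$.

### 5.2 Relation to prior work

#### 5.2.1 Conceptual relations

The relation between LFSFA and $M_{\rm add}$, and the terminology of Section 3.1, belong to SW. Schüler et al. (2025) give a compact derivation for ordinary SFA. Their objective is the quadratic form of $2L_{\rm dir}$, in agreement with the correction above, but the derivation covers only time-lag one and does not reach SR. Both papers explain the relation between the two types through the constant solution, as is done here. In molecular kinetics, it is known that indicator features turn time-lagged eigenvalue problems into those of transition matrices (see Wu et al., 2017).

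#### 5.2.2 Technical relations

Each of these three derivations takes the convergence of time averages as given, by citation or by an appeal to ergodicity. That convergence is the only step of the theorem that is not algebra, so a comparison of complete proofs must include it.

The usual textbook proof (Norris, 1997, Section 1.10) cuts the trajectory into excursions. It needs the strong Markov property, finite mean return times, their relation to $\pi$, and the strong law for independent variables. Lagged moments then require a further step, such as passing to the chain of windows $(x(t),\dots,x(t+\tau))$ and finding its stationary distribution. Other routes use Birkhoff's theorem or a mixing bound. Appendix A replaces this machinery by one convergent series and a limit point argument, and it never leaves the original state space.

The individual tools are classical, and no novelty is claimed for them. Lemma A.1.1 and its proof along the squares are due to Rajchman (see K. L. Chung, 1974, Theorem 5.1.2). Viewing a one-hot chain as a linear autoregression is standard in time series analysis (Anderson, 1989; Hamilton, 1994, Section 22.2). The stationarity of limit points of averages is the idea of Krylov and Bogolyubov (1937). The closest earlier argument is that of Breiman (1960), who combined prediction errors with uniqueness of the stationary distribution to obtain a strong law for functions of the current state. The contribution here is the reduction of all the SW limits to one matrix recursion, for which Rajchman's lemma is enough.

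### 5.3 Future perspectives

Like the theorems of SW, the results above are asymptotic and give no rate. A natural next step is to follow the error in the recursion at finite $T$, in order to estimate how much exploration is needed before slow features approximate SR eigenvectors well.

## Appendix A: Limit Theorem

### A.1 Averages of orthogonal variables

**Lemma A.1.1** (Rajchman). *Let $d_1,d_2,\dots$ be real random variables with $\mathbb E[d_t^2]\le C$ and $\mathbb E[d_sd_t]=0$ for $s\ne t$. Then $\langle d_t\rangle\to0$ almost surely.*

*Proof.* Let $S_T=d_1+\dots+d_T$, and let $r(T)$ be the largest square not exceeding $T$, so that $T-r(T)\le2\sqrt T$. A sum of $n$ distinct terms $d_t$ has second moment at most $Cn$. Hence

$$\mathbb E\left[\sum_{k\ge1}\Big(\frac{S_{k^2}}{k^2}\Big)^2+\sum_{T\ge1}\Big(\frac{S_T-S_{r(T)}}{T}\Big)^2\right]\le\sum_{k\ge1}\frac{C}{k^2}+\sum_{T\ge1}\frac{2C}{T^{3/2}}<\infty .$$

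Almost surely, both series on the left converge, so their terms tend to zero. Thus $|S_T|/T\le|S_{r(T)}|/r(T)+|S_T-S_{r(T)}|/T\to0$. $\square$

### A.2 Proof of Theorem 4.2.1

Let $K_\tau=\langle x(t)x(t+\tau)^\top\rangle$.

**Step 1: the recursion.** Fix $\tau\ge0$ and put

$$D_t=x(t)\,\big(x(t+\tau+1)-P^\top x(t+\tau)\big)^\top .$$

The entries of $D_t$ lie in $[-1,1]$. Given $x(1),\dots,x(t+\tau)$, the matrix $D_t$ has mean zero by (2), while every $D_s$ with $s<t$ is determined. Each entry therefore satisfies the hypotheses of Lemma A.1.1, and almost surely

$$K_{\tau+1}-K_\tau P=\langle D_t\rangle\to0.\tag{4}$$

There are countably many lags, so (4) holds for all of them on one event of probability one. The rest of the proof is deterministic on this event.

**Step 2: solving the recursion.** By (2), $K_0=\operatorname{diag}(m)$ and $\mathbf 1^\top K_1=\langle x(t+1)\rangle^\top=m^\top+O(1/T)$. Multiplying (4) at $\tau=0$ from the left by $\mathbf 1^\top$ thus gives

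$$m^\top-m^\top P\to0 .$$

The vectors $m$ lie in the compact set of probability vectors, and every limit point is stationary, hence equal to $\pi$. Therefore $m\to\pi$ and $K_0\to\Pi$. Induction on $\tau$ in (4) yields

$$K_\tau\to\Pi P^\tau\qquad\text{for all }\tau\ge0.\tag{5}$$

**Step 3: reading off the limits.** Since $\langle c(t)\rangle=0$,

$$\langle c(t)c(t+\tau)^\top\rangle=K_\tau-m\,\langle x(t+\tau)\rangle^\top\to\Pi P^\tau-\pi\pi^\top.\tag{6}$$

Multiply (5) and (6) by $\kappa_\tau$, sum over $\tau$, and symmetrize. By (1), the result is (3), which includes the first, third, and fourth rows of the table.

For the second row, $\dot c=\dot x$, so expanding the product gives

$$\dot\Sigma=\widehat{\dot\Sigma}=\langle x(t+1)x(t+1)^\top\rangle+K_0-2\operatorname{sym}K_1\to2\Pi-2\operatorname{sym}(\Pi P)=2L_{\rm dir}.\tag{7}$$

Finally, $\Pi$ is diagonal with positive diagonal entries, and

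$$v^\top(\Pi-\pi\pi^\top)v=\sum_i\pi_i\,(v_i-\pi^\top v)^2$$

is non-negative and vanishes exactly for constant $v$. The symmetric matrix $\Pi-\pi\pi^\top$ is therefore positive semi-definite, with kernel spanned by $\mathbf 1$. $\square$

*Remark.* All entries of $\Omega_\tau$ and $\widehat\Omega_\tau$ lie in $[-1,1]$. Lags beyond $h$ therefore contribute at most $\gamma^{h+1}/(1-\gamma)$ in absolute value to any entry of $\Psi_\gamma$ or $\widehat\Psi_\gamma$, uniformly in $T$. So the last row of the table also holds when $\tau_{\max}\to\infty$ together with $T$, with $M=(I-\gamma P)^{-1}$ and $\alpha=1/(1-\gamma)$.

## Appendix B: Consequences

### B.1 Proof of Theorem 4.3.1

By (1), $\Pi G=\operatorname{sym}(\Pi q(P))$ is symmetric, so $G$ is self-adjoint for the inner product $u^\top\Pi v$. From $P\mathbf 1=\mathbf 1$ and $\pi^\top P=\pi^\top$ it follows that $\Pi G\mathbf 1=q(1)\pi$. Thus $\mathbf 1$ is an eigenvector of $G$, and it has unit length in this inner product. The spectral theorem extends it to the basis in part 1.

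Cancelling $\Pi$ gives part 2.

For part 3, both Type 1 matrices annihilate $\mathbf 1$, so $w$ may be replaced by $u=w-(\pi^\top w)\mathbf 1\neq0$. Since $\pi^\top u=0$, the Type 1 equation for $u$ is the Type 2 equation.

For part 4, $\Pi P=P^\top\Pi$ implies $\Pi q(P)=q(P)^\top\Pi$, so $G=q(P)$. Part 1 with $q(z)=z$ provides the common eigenbasis. $\square$

### B.2 Proof of Theorem 4.4.1

For fixed $\tau\ge0$, consider the four sequences

$$\xi(t),\qquad x(t)\xi(t+\tau)^\top,\qquad \xi(t)x(t+\tau)^\top,\qquad \xi(t)\xi(t+\tau)^\top-\delta_{\tau0}\sigma^2I .$$

Their entries have bounded second moments. In each sequence, condition on the whole chain and on all noise vectors preceding the latest one that appears in term $t$. That term then has mean zero, and all earlier terms are determined. By Lemma A.1.1, all four averages tend to zero almost surely.

The noisy signal therefore has limiting mean $\pi$ and limiting lagged moments $\Pi P^\tau+\delta_{\tau0}\sigma^2I$. The equalities in (6) and (7) hold for any signal, so Step 3 applies with only the lag-zero term changed. That term has weight $\kappa_0=q(0)$.

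In the stated cases, $B_\infty$ is positive definite by Theorem 4.2.1, and hence so is $B$ for all large $T$. The normalized limits follow because the inverse and the inverse square root are continuous on positive definite matrices. $\square$
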